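# Geometrization of Networks: Positively Curved Communities at the Logarithmic Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection by Ricci flow rests on an analogy: a network should fall into positively curved communities, much as a 3-manifold falls into geometric pieces. We prove that every network has such a decomposition, and we determine its scale. Every graph on $n$ vertices admits a surgery on an $\varepsilon$ fraction of its edges after which the random walk on each component mixes in time $t=(\varepsilon^{-1}\log\log n)^{O(1)}\log n$. At scale $t$, each component has Ollivier–Ricci curvature at least $1/2$, and the discrete Ricci flow contracts it to a point. The surgery cuts edges and splits vertices; in bounded-degree graphs, cutting edges suffices. Classical expander decomposition gives a time of order $\log^2 n$, and order $\log n$ is necessary. The proof uses a discrete form of Perelman's entropy.

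## 1 Introduction

A community in a network is a group of nodes that is well connected inside and weakly connected to the rest. Random walks make this precise. A walk should seldom cross between communities, and a walk confined to one community should quickly forget where it started.

Ni, Lin, Luo and Gao [1] proposed a geometric description. They regard communities as regions of positive Ricci curvature, which shrink under a discrete Ricci flow and are separated by surgery. Their model is the Hamilton–Perelman decomposition of 3-manifolds. They supported the proposal with experiments and with an analysis of one symmetric family of graphs.

The decomposition theorem for 3-manifolds needs no planted structure. We ask for its counterpart: can *every* network be turned, by a small surgery, into positively curved communities?

The answer depends on the scale at which curvature is measured. Large bounded-degree expanders are ideal communities, yet their one-step curvature cannot be nonnegative [4]. We therefore measure curvature with the walk run for a time $t$, and ask how small $t$ can be.

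### 1.1 Our Contribution

We show that the answer is $t=\log n$, up to powers of $\log\log n$. In fact, every network decomposes into communities that mix, from every starting point, almost as fast as a bounded-degree expander on $n$ vertices (Theorem 4.1). No smaller power of $\log n$ is possible, even for bounded-degree networks and even if arbitrary edge lengths are allowed (Theorem 4.2).

The decomposition comes from minimizing an analogue of Perelman's entropy. The minimizers, which we call primes, are weighted and overlapping pieces that satisfy a logarithmic Sobolev inequality. Most of the work lies in converting them into unweighted, disjoint communities.

This is an existence theorem. We do not give a polynomial-time algorithm, and we do not claim that the thresholding procedure of [1] finds these cuts.

### 1.2 Related Work

The curvature we use is due to Ollivier [2]. Bai et al. [5] proved existence and uniqueness for a continuous-time Ricci flow on graphs. Li and Münch [6] proved that a discrete flow with surgery converges to constant curvature on each component. Their theorem does not control the sign of that curvature or the fraction of edges removed. Kotharkar [7] analysed curvature reweighting in stochastic block models.

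The closest earlier result is the expander decomposition theorem [8, 9, 10]. Removing an $\varepsilon$ fraction of the edges along sparse cuts leaves components of conductance $\Omega(\varepsilon/\log n)$, and hence of mixing time $O(\varepsilon^{-2}\log^3 n)$. Letting the threshold depend on the size of the cut, and using average conductance [11], improves this to $O(\varepsilon^{-2}\log^2 n)$. We know of no smaller power of $\log n$ for the mixing time in the literature.

The conductance bound is tight [12, 13], and it can now nearly be attained in polynomial time [14]. Conductance alone therefore cannot give our result. Nor can the spectral gap alone: the best possible gap, of order $1/\log n$, gives only a mixing time of $O(\log^2 n)$.

Several ideas in the proof come from elsewhere. Paying for a decomposition of a measure with entropy appears in the work of Austin [15] and Eldan [16]. Adding energies first and rounding only once underlies the toric spines of Alon and Klartag [17], which follow work of Raz. We sparsify with the theorem of Kyng, Luh and Song [18], which builds on [19]. Our last step is a mixing-time analogue of expander trimming [20]; see also [21].

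## 2 Classical theory of Ricci curvature, the Ricci flow and entropy

### 2.1 Ollivier's curvature and the discrete Ricci flow

Let $m_x^t$ be the law at time $t$ of a continuous-time random walk started at $x$ on a connected graph. Let $d$ be the graph distance and $W_d$ the Wasserstein distance with cost $d$. The *Ollivier–Ricci curvature at scale $t$* is
$$\kappa^t_{xy}=1-\frac{W_d(m_x^t,m_y^t)}{d(x,y)}.$$
With these measures held fixed, the discrete Ricci flow of [1] is
$$w^{(i+1)}_{xy}=W_{d^{(i)}}(m_x^t,m_y^t),$$
where $d^{(i)}$ is the path metric of the edge lengths $w^{(i)}$. The *mixing time* is the least $t$ at which every $m_x^t$ is within $1/4$ of the stationary law in total variation.

### 2.2 Perelman's entropy

On a manifold with scalar curvature $R$, Perelman's entropy [3] of a function with $\int\varphi^2=1$ is, up to an additive constant,
$$\int \tau\,(4|\nabla\varphi|^2+R\varphi^2)-\varphi^2\log\varphi^2 .$$
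The gradient term penalizes localization and the logarithmic term rewards it. Their balance selects regions at the time scale $\tau$. We keep these two terms.

## 3 Theory of surgery and entropy on networks

A network is a finite simple graph $G=(V,E)$ with $n=|V|$. Each edge has two *ends*, one at each endpoint. A *surgery* consists of two kinds of operations.

- **Cutting an edge.** Its two ends stay at their vertices but are no longer joined.
- **Splitting a vertex.** Its ends are distributed among several copies, each receiving at least one. One copy with the most ends is the main copy. The ends at the other copies are *detached*.

The *cost* of a surgery is the number of cut edges plus the number of detached ends. The resulting connected components are the *communities*. Thus a surgery of cost $\varepsilon|E|$ leaves all but $\varepsilon|E|$ edges intact, joining two main copies in one community.

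The random walk on a community picks, at rate one, a uniformly random end at its current vertex. It crosses that edge unless the edge was cut, in which case it stays put. This is the usual self-loop convention of expander decomposition.

For a nonzero function $\varphi\ge0$ on a graph $H$, define
$$\mathcal E_H(\varphi)=\sum_{xy\in E(H)}(\varphi(x)-\varphi(y))^2,\qquad 
\mathcal H(\varphi)=\sum_x\varphi(x)^2\log\frac{\|\varphi\|^2}{\varphi(x)^2},$$
where $\|\cdot\|$ is the Euclidean norm. Our discrete Perelman entropy is
$$\mathcal W_\rho=\mathcal E_H+\rho\,\mathcal H .$$
A *decomposition* of $\varphi$ is a finite family of nonzero functions $\varphi_i\ge0$ with $\sum_i\varphi_i^2=\varphi^2$. We call $\varphi$ *$\rho$-prime* if every decomposition satisfies $\sum_i\mathcal W_\rho(\varphi_i)\ge\mathcal W_\rho(\varphi)$.

The construction of a community has four stages.

1. Decompose the constant function into primes, with $\rho$ close to $1/\log n$. Then slice and decompose again, lowering $\rho$ slightly each time. The corrections decay geometrically, so the final primes have a controlled range of values.
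2. Replace one prime by a sparse unweighted *skeleton* with a comparable energy form.
3. Attach a larger set with small boundary, the *ballast*, so that the boundary of the skeleton becomes negligible.
4. Trim the few vertices from which the walk may mix slowly.

## 4 Results

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $G=(V,E)$ be any graph on $n\ge16$ vertices, let $0<\varepsilon<1$, and put*
$$t=(2\varepsilon^{-1}\log\log n)^C\log n .$$
*There is a surgery of cost at most $\varepsilon|E|$ such that in every community:*

1. *the mixing time is at most $t$;*
2. *$\kappa^t_{xy}\ge1/2$ for all $x\neq y$;*
3. *the Ricci flow at scale $t$, from any initial lengths, satisfies $\max w^{(i)}\le2^{-i}\max w^{(0)}$.*

*If $G$ has maximum degree $\Delta\ge1$, the same holds with $\Delta^Ct$ in place of $t$ for a surgery that only cuts edges.*

The proof is in Supplementary Sections A–D. The next theorem shows that the power of $\log n$ is optimal.

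**Theorem 4.2.** *There are $\varepsilon_0>0$ and arbitrarily large graphs of bounded degree for which every surgery of cost at most $\varepsilon_0|E|$ leaves a community with spectral gap $O(1/\log n)$. On that community, each of conclusions 1–3 requires $t=\Omega(\log n)$. For conclusions 2 and 3, this holds for every choice of positive edge lengths.*

The proof is in Supplementary Section E.

## 5 Conclusion

The picture of communities as positively curved regions holds for every network, provided curvature is measured at a nearly logarithmic scale. In general no smaller power of $\log n$ works. Three questions remain: whether the powers of $\log\log n$ can be removed, whether vertex splitting can be avoided for large degrees, and whether an efficient flow can find the surgery.

---

# Supplementary Materials

## A Theoretical foundation

Consider a finite set $X$ with masses $\mu>0$ and symmetric conductances $c\ge0$. Its chain jumps from $x$ to $y$ at rate $c(xy)/\mu(x)$ and has stationary law $\pi=\mu/\mu(X)$. Put
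$$\mathcal E_c(f)=\sum_{\{x,y\}}c(xy)(f(x)-f(y))^2,\qquad 
\operatorname{Ent}_\mu(f^2)=\sum_x\mu f^2\log\frac{f^2}{\pi(f^2)} .$$
We identify a vertex set $S$ with its induced subgraph, and $\partial S$ is its edge boundary in the ambient graph. We use four known facts.

**(F1) Cheeger's argument.** Suppose $H$ has degrees at most $q$ and $g\ge0$. By Cauchy–Schwarz,
$$\sum_{xy\in E(H)}|g(x)^2-g(y)^2|\le\sqrt{2q\|g\|^2\mathcal E_H(g)}.$$
Suppose also that every $T\subseteq\operatorname{supp}g$ sends at least $\alpha|T|$ edges to $H\setminus T$. Summing over level sets gives $\sum_{xy}|g(x)-g(y)|\ge\alpha\sum_x g(x)$. Applied to $g^2$, this gives $\mathcal E_H(g)\ge\alpha^2\|g\|^2/(2q)$.

**(F2) Cutting a tree.** A vertex-weighted tree with degrees at most $q$ and weight at least $D$ can be partitioned into subtrees of weight at least $D$, each of which weighs at most $(q+1)D$ after one vertex is ignored. To see this, root the tree and repeatedly detach a lowest subtree of weight at least $D$. Merge any remainder into an adjacent part.

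**(F3) Kyng–Luh–Song [18].** For vectors $u_e$ and numbers $p_e\in[0,1]$, there is a set $F$ of indices with
$$\Big\|\sum_{e\in F}u_eu_e^{T}-\sum_ep_eu_eu_e^{T}\Big\|\le4\Big\|\sum_ep_e(1-p_e)\|u_e\|^2u_eu_e^{T}\Big\|^{1/2}$$
in operator norm.

**(F4) Goel–Montenegro–Tetali [22].** For an irreducible chain, let $\lambda(v)$ be the infimum of $\mathcal E_c(f)/\sum\mu(f-\pi(f))^2$ over nonconstant $f\ge0$ with $\pi(\operatorname{supp}f)\le v$. From every starting point, the chain is within $\delta$ of $\pi$ in total variation by time
$$\int_{4\pi_{\min}}^{4/\delta}\frac{2\,dv}{v\lambda(v)}.$$

**Definition.** The triple $(X,\mu,c)$ has *profile constant* $\Theta$ if for every $f$ there is a number $a_f$ such that, for all nonempty $T\subseteq X$,
$$\sum_{x\in T}\mu(x)(f(x)-a_f)^2\le\frac{\Theta\,\mathcal E_c(f)}{\log(e/\pi(T))}.$$

**Lemma A.1.** *Suppose $\rho\operatorname{Ent}_\mu(f^2)\le\mathcal E_c(f)$ for all $f$. Then for every nonzero measure $\nu\le\mu$,*
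$$\sum\nu\,(f-\pi(f))^2\le\frac{2\,\mathcal E_c(f)}{\rho\log(e\mu(X)/\nu(X))}.$$

*Proof.* Put $g=f-\pi(f)$ and $v=\nu(X)/\mu(X)$. Linearizing the hypothesis at the constants gives $2\rho\sum\mu g^2\le\mathcal E_c(g)$. Let $u=\log(e/v)\,\nu/\mu$. By convexity, $\pi(e^u)\le1+e<e^2$. The variational formula for entropy gives
$$\sum\mu g^2u\le\operatorname{Ent}_\mu(g^2)+\log\pi(e^u)\sum\mu g^2\le2\mathcal E_c(g)/\rho .\qquad\square$$

**Lemma A.2.** *A chain with profile constant $\Theta$ is within $1/100$ of $\pi$, from every starting point, by time $12\Theta\,(\log\log(e/\pi_{\min})+6)$.*

*Proof.* Taking $T=X$ shows that the spectral gap is at least $1/\Theta$. Let $f$ be supported on a set $T$ with $v=\pi(T)\le1/2$. Then $a_f^2\mu(X\setminus T)\le\Theta\mathcal E_c(f)$, so
$$\sum\mu f^2\le\Big(\frac2{\log(e/v)}+4v\Big)\Theta\mathcal E_c(f)\le\frac{6\Theta\,\mathcal E_c(f)}{\log(e/v)}.$$
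Hence $\lambda(v)\ge\log(e/\min(v,1))/(6\Theta)$ for all $v$. Apply (F4). $\square$

Our construction will first give fast mixing with the help of a few artificial conductances, called *ghosts*. The next lemma removes them.

**Lemma A.3 (trimming).** *Suppose the chain $(X,\mu,c+\gamma)$ is within $1/100$ of $\pi$ at time $\tau>0$, from every starting point. Suppose that $\tau\sum\gamma\le\eta\mu(X)$ with $\eta\le10^{-4}$. Then there is $U\subseteq X$ with $\pi(U)\ge1-64\eta$ such that the chain $(U,\mu,c)$ has mixing time at most $65\tau$.*

*Proof.* Run the chain with conductances $c+\gamma$, and let $\zeta$ be the time of its first ghost jump. Put
$$h(x)=\mathbb E_xe^{-\zeta/(8\tau)},\qquad X_0=\{h\le1/100\}.$$
In stationarity, ghost jumps occur at rate at most $2\eta/\tau$. Thus $\pi(h)\le16\eta$ and $\pi(X_0)\ge0.84$.

Let $\sigma$ be the hitting time of $X_0$ and put $u(x)=\mathbb E_x\min(\sigma,\zeta)$. After each period of length $\tau$, the chain lies in $X_0$ with conditional probability at least $1/2$. Hence $u\le2\tau$. Define
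$$v=h+\frac u{8\tau},\qquad U=\{v<1/2\}.$$
Then $U\supseteq\{h<1/4\}$, so $\pi(U)\ge1-64\eta$.

Let $\mathcal L$ be the generator of $(X,\mu,c)$ and let $k(x)$ be the rate of ghost jumps at $x$. Then $(\mathcal L-k)h=h/(8\tau)-k$ everywhere, and $(\mathcal L-k)u=-1$ off $X_0$. On $U\setminus X_0$ we obtain
$$\mathcal Lv=\frac{h-1}{8\tau}-k(1-v)\le-\frac1{16\tau}.$$
Suppressing the jumps out of $U$ preserves this inequality, since those jumps increase $v$. By optional stopping, the chain on $U$ reaches $X_0$ in expected time at most $8\tau$.

Now start at $x\in X_0$. By the strong Markov property, the full chain uses a ghost or enters $\{h\ge1/4\}$ by time $\tau$ with probability at most $4e^{1/8}h(x)<0.05$. Until then it can be coupled to agree with the chain on $U$. At time $\tau$, and therefore at all later times, the latter is within $0.05+0.01+64\eta<0.07$ of its stationary law.

From an arbitrary point of $U$, the distance at time $65\tau$ is thus at most $8/64+0.07<1/4$. $\square$

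## B Prime decompositions with controlled range

From now on, $q$ is an integer larger than a sufficiently large absolute constant. All exponents written $O(1)$ are absolute. We have not optimized them.

Let $\varphi\ge0$ be a function on $H$, and put $\mu=\varphi^2$ and $c(xy)=\varphi(x)\varphi(y)$ on its support. Write a decomposition as $\varphi_i=\varphi\chi_i$, with $\sum\chi_i^2=1$. Direct expansion gives
$$\sum_i\mathcal E_H(\varphi_i)-\mathcal E_H(\varphi)=\sum_i\mathcal E_c(\chi_i),\qquad
\mathcal H(\varphi)-\sum_i\mathcal H(\varphi_i)=\sum_i\operatorname{Ent}_\mu(\chi_i^2).\tag{1}$$
The first identity is the IMS localization formula.

As a function of $\varphi^2$, the functional $\mathcal W_\rho$ is continuous and homogeneous of degree one. Its graph over the probability simplex has a compact convex hull. Hence every $\varphi$ has a decomposition minimizing $\sum_i\mathcal W_\rho(\varphi_i)$, and the members of a minimizer are $\rho$-prime.

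If $\varphi$ is $\rho$-prime, apply (1) to $\chi_1=\delta|f|$ and $\chi_2=\sqrt{1-\delta^2f^2}$. Since $\mathcal E_c(\chi_2)=O(\delta^4)$, letting $\delta\to0$ gives
$$\rho\operatorname{Ent}_\mu(f^2)\le\mathcal E_c(f)\qquad\text{for all }f.\tag{2}$$

**Lemma B.1.** *Let $H$ have $N\ge2$ vertices, with $\log N\le2^{q/10}$, and put $\rho=1/(2q^{45}\log N)$. The constant function $1$ has a decomposition into $\rho$-primes $\varphi_i$, with sets $\Omega_i\subseteq\operatorname{supp}\varphi_i$, such that $\varphi_i^2$ varies by a factor of at most $e^{6q^2}$ on $\Omega_i$ and*
$$\sum_i\mathcal E_H(\varphi_i)\le2q^{-45}N,\qquad\sum_i\sum_{x\notin\Omega_i}\varphi_i(x)^2\le3^{-q}N.$$

*Proof.* For $j\in\mathbb Z$, let $\sigma_j(z)=\cos(\frac\pi2(z/q-j))$ when $|z/q-j|\le1$, and let $\sigma_j(z)=0$ otherwise. Then
$$\sum_j\sigma_j^2=1,\qquad\sum_j(\sigma_j(z)-\sigma_j(z'))^2\le3q^{-2}(z-z')^2.$$

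Put $\rho_k=(2-k/q)\rho$. Starting from the family $\{1\}$, perform rounds $k=0,\dots,q$ as follows.

- Replace each member $\varphi$ by a decomposition $\{\varphi\chi\}$ minimizing $\mathcal W_{\rho_k}$. Call the resulting family $\mathcal P_k$.
- If $k<q$, slice each $\varphi\chi$ into the nonzero functions $\varphi\chi\,\sigma_j(\log\chi)$.

Only the newest factor $\chi$ is used for slicing.

Let $E_k$ be the total increase of energy, and $u_k$ the total decrease of $\mathcal H$, in the first operation. Minimality gives $E_k\le\rho_ku_k$. Let $\delta_k$ be the increase of energy in the second operation. Since $ab(\log a-\log b)^2\le(a-b)^2$ for $a,b>0$, formula (1) gives $\delta_k\le3q^{-2}E_k$.

The family $\mathcal P_k$ decomposes the $\rho_{k-1}$-primes of $\mathcal P_{k-1}$, and slicing does not increase $\mathcal H$. Therefore
$$\rho_{k-1}u_k\le\delta_{k-1}+E_k\le\delta_{k-1}+\rho_ku_k .$$
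It follows that $u_k\le q\delta_{k-1}/\rho\le(6/q)u_{k-1}$. Since $u_0\le N\log N$, we have $u_k\le4^{-k}N\log N$. The members of $\mathcal P_q$ are $\rho$-prime, and their total energy is at most $4\rho N\log N=2q^{-45}N$.

A member of $\mathcal P_q$ has the form $\chi_q\prod_{k<q}\chi_k\sigma_{j_k}(\log\chi_k)$. Let $g$ be $\chi_q^2$ divided by its mean under the masses of the parent. Let $\Omega_i$ consist of the points of the support where $1/2\le g\le2$ and every factor $\sigma_{j_k}$ is at least $2^{-q}$. On the support, $|\log\chi_k-j_kq|\le q$ for $k<q$. So on $\Omega_i$ the square of the member varies by a factor of at most $4(e^{4q}4^q)^q\le e^{6q^2}$.

Small factors $\sigma_{j_k}$ exclude a total mass of at most $4^{-q}N$ per round. Outside $[1/2,2]$ we have $g\le6(g\log g-g+1)$, so the condition on $g$ excludes a total mass of at most $6u_q$. The sum is at most $(q+6\log N)4^{-q}N\le3^{-q}N$. $\square$

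## C From primes to communities

**Proposition C.1.** *Let $G=(V,E)$ be a nonempty graph with degrees at most $q$ and $\log|V|\le2^{q/10}$. There are a nonempty set $S\subseteq V$ and ghost conductances $\gamma$ on $S$ such that*
$$|\partial S|\le|S|/q,\qquad\sum\gamma\le2^{-q/2}|S|,$$
*and the form $\mathcal E_S+\mathcal E_\gamma$, with unit masses, has profile constant $q^{O(1)}\log(e|V|)$.*

The proof occupies this section. Its parameters are
$$\alpha=q^{-15},\quad\ell=q^{36},\quad D=q^{47},\quad r=q^{50},\quad B=q^{110},\quad L=q^{170},\quad\theta=e^{-7q^2}.$$

### C.1 Two easy cases

Call $S$ an $\alpha$-expander if every $T\subseteq S$ with $|T|\le|S|/2$ sends at least $\alpha|T|$ edges to $S\setminus T$. Applying (F1) on both sides of a median gives such a set the profile constant $2q\alpha^{-2}\log(e|V|)$. So we are done, with $\gamma=0$, if some $\alpha$-expander has $|\partial S|\le|S|/q$. Assume that none does.

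It follows that
$$|\partial T|>|T|/(2q)\qquad\text{whenever }0<|T|\le e^{q^3}.\tag{3}$$
Indeed, suppose $T$ violates (3), and cut it recursively into $\alpha$-expanders. Charging each cut to its smaller side shows that at most $\alpha|T|\log_2|T|\le|T|/(4q)$ edges are cut. One of the parts then has $|\partial S|\le|S|/q$, contrary to our assumption.

### C.2 A region containing small cells

**Claim.** *There are a set $H$ of $N\ge e^{q^3}$ vertices, a number $s\ge\sqrt N$, and disjoint subsets of $H$, called cells, such that:*

- *every $T\subseteq H$ with $|T|\le s$ sends at least $\alpha|T|$ edges to $H\setminus T$;*
- *every cell has at most $e^{-q^3}s$ vertices;*
- *the union $Y$ of the cells has at least $N/q$ vertices;*
- *the boundaries of the cells in $G$ have total size at most $3q^{-11}N$.*

*Proof.* Call $H$ *$h$-expanding* if the first property holds with $s=e^{-h}|H|$. The set $V$ is vacuously $h$-expanding for $h=2^{\lfloor q/10\rfloor+1}$.

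Suppose $H$ is $h$-expanding with $h\ge1$. Declare $H$ active and perform $3q^3$ rounds. In a round, take each active set and repeatedly remove a subset witnessing that the remainder is not $(h/2)$-expanding. The final remainder is *finished*, and the removed subsets are active in the next round.

Each round cuts at most $\alpha|H|$ edges. The sets still active at the end are the cells, and each has at most $e^{-2h-q^3}|H|$ vertices. The boundaries of the cells and finished sets have total size at most $|\partial H|+6q^{-12}|H|$.

If the cells cover fewer than $|H|/q$ vertices, some finished set $H'$ satisfies
$$\frac{|\partial H'|}{|H'|}\le\frac{|\partial H|/|H|+6q^{-12}}{1-1/q}.$$
In that case, restart with $(H',h/2)$. At most $q/5$ restarts bring $h$ to $1/2$, so throughout we have $|\partial H|\le2q^{-11}|H|$. A $(1/2)$-expanding set is an $\alpha$-expander, which C.1 excludes. Hence at some stage the cells cover at least $|H|/q$ vertices. Since a cell then exists, $N=|H|\ge e^{2h+q^3}$, and so $s=e^{-h}N\ge\sqrt N$. $\square$

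The walk on $H$ spreads each cell thinly. Let $P$ be the symmetric stochastic matrix that crosses each edge of $H$ with probability $1/(2q)$, and put $Q=P^\ell$. Note that $0\preceq P\preceq I$.

Let $Z$ be a cell and $f=P^j1_Z$. If $\|f\|^2\ge4|Z|^2/s$, then $(f-|Z|/s)_+$ has at most $s$ points in its support and squared norm at least $\|f\|^2/2$. In that case (F1) gives
$$\|Pf\|^2\le\|f\|^2-\frac{\mathcal E_H(f)}{2q}\le\Big(1-\frac{\alpha^2}{8q^2}\Big)\|f\|^2.$$
Consequently $\|Q1_Z\|^2\le4e^{-q^3}|Z|$.

For $x\in Y$, let $Z(x)$ be its cell and let $o(x)$ count the edges of $G$ that leave $Z(x)$ at $x$. Put
$$b(x)=\sum_zQ(x,z)\,\mathbf 1[Q1_{Z(x)}(z)>\theta].$$
Set $o=b=0$ off $Y$. Since $\sum_{x\in Z}b(x)\le\|Q1_Z\|^2/\theta$, we have $\sum(o+b)\le4q^{-11}N$.

### C.3 Choosing a prime

Apply Lemma B.1 to $H$. For each prime $\varphi$, with $\mu=\varphi^2$ and associated set $\Omega$, consider
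$$\mu(H)+\tfrac12q^{45}\mathcal E_H(\varphi)+\tfrac14q^{11}\sum\mu\,(o+b)+3^q\mu(H\setminus\Omega).$$
These quantities sum to at most $4N$, while the numbers $\mu(Y)$ sum to at least $N/q$. So for some prime, with $M=\mu(H)$ and $M_Y=\mu(Y)$,
$$\begin{aligned}M&\le4qM_Y,&\mathcal E_H(\varphi)&\le8q^{-44}M_Y,\\ \sum\mu\,(o+b)&\le16q^{-10}M_Y,\qquad&\mu(H\setminus\Omega)&\le4q3^{-q}M_Y.\end{aligned}\tag{4}$$
Fix this prime and rescale it so that $\max_\Omega\mu=1/B$. Then $\theta\le\mu\le1/B$ on $\Omega$. By (F1) and (4),
$$\sum_{xy\in E(H)}|\mu(x)-\mu(y)|\le8q^{-21}M_Y.\tag{5}$$

If $(\mu-\theta/2)_+$ had at most $s$ points in its support, (F1) would make the left side of (5) at least $\alpha\mu(\Omega)/2\ge\alpha M/4$. This contradicts (5). Hence
$$M\ge\theta s/2\ge N^{1/3}.$$

Let $X=\operatorname{supp}\varphi$ and $c(xy)=\varphi(x)\varphi(y)$ on its edges. By (2), $X$ is connected. Put $\bar\mu(x)=\mu(x)+\sum_yc(xy)$, so that $\bar\mu(X)\le(q+1)M$. Write $\bar f$ for the $\mu$-mean of $f$. For every nonzero measure $\nu\le\bar\mu$,
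$$\sum\nu\,(f-\bar f)^2\le\Big(\frac{24q^{46}\log N}{\log(3eqM/\nu(X))}+2\Big)\mathcal E_c(f).\tag{6}$$

To prove (6), move the part of $\nu(x)$ proportional to $c(xy)$ from $x$ to $y$ whenever $\varphi(y)>\varphi(x)$. The resulting measure $\nu'$ has the same total mass and satisfies $\nu'\le3q\mu$. Moreover,
$$\sum\nu(f-\bar f)^2\le2\sum\nu'(f-\bar f)^2+2\mathcal E_c(f).$$
Now apply Lemma A.1 to $\nu'/(3q)$.

When $\nu(X)\le N^{1/6}$, the coefficient in (6) is at most $150q^{46}$.

### C.4 The skeleton

**Groups.** Suppose $T\subseteq X$ and $\bar\mu(T)\le D$. Apply (6) with $f=1_T$ and $\nu=\bar\mu1_T$. Since $\bar f\le1/2$, the conductance leaving $T$ is at least $q^{-47}\bar\mu(T)$. Adding the neighbours of $T$ therefore multiplies its $\bar\mu$-mass by at least $1+q^{-47}$. As $\theta(1+q^{-47})^r>D$, every ball in $X$ of radius $r$ about a point of $\Omega$ has $\bar\mu$-mass at least $D$.

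Choose a maximal subset of $\Omega$ with pairwise distances in $X$ greater than $2r$. Grow a breadth-first forest on $X$ from it. Each tree contains the $r$-ball about its root, and every point of $\Omega$ has depth at most $2r$.

Cut the trees by (F2), with weights $\bar\mu$, and call the parts *groups*. There are at most $M$ groups. The *centre* of a group is its vertex nearest the root. Each point of $\Omega$ is joined to its centre by a path of length at most $2r$ inside its group. By (F2), every group $a$ satisfies
$$\mu(a\cap\Omega)\le2qD.\tag{7}$$

**Ghosts.** Call a group *heavy* if its $\bar\mu$-mass exceeds $4qD$. By (F2), one vertex $v$ then carries at least half of this mass. Now $\bar\mu(v)$ is at most $q+1$ times the largest value of $\mu$ on the closed neighbourhood of $v$. That value exceeds $1$, so it is attained outside $\Omega$. Thus the heavy groups have total $\bar\mu$-mass at most $2(q+1)^2\mu(H\setminus\Omega)$.

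An edge between two groups is a *ghost edge* if it has an endpoint outside $\Omega$ or in a heavy group. Otherwise it is *real*. By (4), the total conductance of the ghost edges is at most
$$q\sqrt{M\mu(H\setminus\Omega)}+2(q+1)^2\mu(H\setminus\Omega)\le2^{-q/2}M.\tag{8}$$

**Sparsification.** Regard a function $g$ on the groups as a function on $X$, and write $\mathcal E_c(g)=\mathcal E_{\rm real}(g)+\mathcal E_{\rm ghost}(g)$. Apply (6) with a measure of mass $D$ on a single group. For any groups $a,a'$ this gives
$$(g(a)-g(a'))^2\le\frac{600q^{46}}D\,\mathcal E_c(g)\le\frac1{64}\mathcal E_c(g).$$

Let $\mathbf L$ be the matrix of $\mathcal E_c$ on the groups. For a real edge $e$ joining $a$ and $a'$, put $u_e=\mathbf L^{-1/2}(1_a-1_{a'})$, with the inverse taken on the orthogonal complement of the constants. Put $p_e=c(e)\le1$. Then $\|u_e\|^2\le1/64$ and $\sum p_eu_eu_e^T\preceq I$.

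By (F3), there is a set $F$ of real edges whose *unweighted* form $\mathcal E_F$ satisfies $|\mathcal E_F(g)-\mathcal E_{\rm real}(g)|\le\frac12\mathcal E_c(g)$. Hence
$$\mathcal E_c(g)\le2\mathcal E_F(g)+2\mathcal E_{\rm ghost}(g),\qquad\mathcal E_F(g)\le\tfrac32\mathcal E_c(g).\tag{9}$$
Heavy groups meet no edge of $F$. Taking $g=1_a$ shows that every other group meets at most $6qD$ of them.

Let $K_a$ consist of the centre of $a$ and the paths joining it to the endpoints of $F$ in $a$. The *skeleton* is $K=\bigcup_aK_a$. We have
$$|K_a|\le13q^{98},\qquad|K|\le q^{100}M_Y.\tag{10}$$

### C.5 The ballast

Put $\mu'=\mu1_\Omega$. Give each cell $Z$ an independent uniform variable $\xi_Z\in[0,1]$, and define
$$A=\{x\in Y:\ \xi_{Z(x)}<B\mu'(x)\}.$$
Each $x\in Y$ belongs to $A$ with probability $B\mu'(x)$. By (4) and (5),
$$\tfrac12BM_Y\le\mathbb E|A|\le BM_Y$$
and
$$\mathbb E|\partial A|\le B\sum\mu\, o+B\sum_{xy\in E(H)}|\mu'(x)-\mu'(y)|\le17q^{-10}BM_Y.$$

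Discard the components of $A$ with fewer than $L$ vertices. By (3), their expected total size is at most $34q^{-9}BM_Y$. Using (F2), cut the other components into connected *clumps* of size between $L$ and $(q+2)L$.

Independently for each clump, choose a uniform vertex $x$ of the clump and run the walk $P$ from it for $\ell$ steps. Call this trajectory a *wire*, and let $z$ be its endpoint. The pair $(x,z)$, and the wire, are *admissible* if
$$z\in\Omega,\qquad\mu(x)\le4\mu(z),\qquad Q1_{Z(x)}(z)\le\theta.$$
A wire is *good* if it is admissible, it meets no other wire, and no other admissible wire ends in the same group. Discard every clump whose wire is not good.

Given $A$, the expected number of vertices discarded in this step is the sum, over the vertices $x$ of the clumps, of the probability that a wire started at $x$ fails. There are three ways to fail.

*The wire is inadmissible.* If $\mu(x)>4\mu(z)$, then $\mu(x)\le4(\varphi(x)-\varphi(z))^2$. Also
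$$\sum_{x,z}Q(x,z)(\varphi(x)-\varphi(z))^2=2\langle\varphi,(I-P^\ell)\varphi\rangle\le\ell\,\mathcal E_H(\varphi)/q.$$
The expected contribution is therefore at most
$$B\Big(\frac{4\ell}q\mathcal E_H(\varphi)+4\mu(H\setminus\Omega)+\sum\mu\, b\Big)\le33q^{-9}BM_Y.$$

*The wire meets another wire.* Given $A$, each vertex starts a wire with probability at most $1/L$. Since $P$ is doubly stochastic, this failure has probability at most $(\ell+1)^2/L$.

*Another admissible wire ends in the same group.* Given $A$, the expected number of other admissible wires ending at $z'\in\Omega$ is at most
$$\frac1L\sum_{x'\in A}Q(x',z')\,\mathbf 1[(x',z')\text{ is admissible}].$$
Average this over $A$, conditionally on $x\in A$. The points $x'\in Z(x)$ contribute at most $\theta/L\le\mu(z')/L$, by the third condition of admissibility. The other cells are independent of the conditioning. They contribute at most $4B\mu(z')/L$, by the second condition. By (7), the contribution of this failure is at most $(10qDB/L)\,\mathbb E|A|\le10q^{-12}BM_Y$.

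Let $A'$ be the union of the clumps that remain. Adding these estimates gives $\mathbb E|A\setminus A'|\le70q^{-9}BM_Y$. Hence some outcome satisfies
$$|A|-q^7\big(|\partial A|+q|A\setminus A'|\big)\ge BM_Y/4.\tag{11}$$
Fix such an outcome.

### C.6 Verification

For each group $a$, define its *territory* $S_a$ as follows. Start with $K_a$. If a good wire ends in $a$, add that wire, its clump, and the path from its endpoint to the centre of $a$.

Each territory is connected and has at most $\Gamma=q^{172}$ vertices. A vertex lies in at most one group, one good wire and one clump, so it lies in at most three territories.

Put $S=\bigcup_aS_a$. Define $\gamma$ by moving each ghost edge, with its conductance, to the centres of its two groups.

By (10) and (11),
$$|S\setminus A'|\le q^{100}M_Y+(\ell+1+2r)|A|/L\le q^{-9}|A|.$$
Also $|S|\ge|A'|\ge|A|/2\ge M$. Therefore
$$|\partial S|\le|\partial A|+q|A\setminus A'|+q|S\setminus A'|\le2q^{-7}|A|\le|S|/q,$$
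and (8) gives $\sum\gamma\le2^{-q/2}|S|$.

It remains to bound the profile constant. Let $f$ be a function on $S$, and let $g(a)$ be its value at the centre of $a$. Cauchy–Schwarz along a path, and the bounded overlap of the territories, give
$$(f(x)-g(a))^2\le\Gamma\,\mathcal E_{S_a}(f)\quad(x\in S_a),\qquad\sum_a\mathcal E_{S_a}(f)\le3\mathcal E_S(f).\tag{12}$$
Every edge of $F$ lies in $S$, and at most $6qD$ of them meet any group. Thus $\mathcal E_F(g)\le q^{O(1)}\mathcal E_S(f)$, and (9) yields
$$\mathcal E_c(g)\le q^{O(1)}(\mathcal E_S+\mathcal E_\gamma)(f).\tag{13}$$

Let $T\subseteq S$ be nonempty. Assign each of its vertices to a territory containing it, and let $J$ be the set of groups used. By (12),
$$\sum_{x\in T}(f(x)-\bar g)^2\le6\Gamma^2\mathcal E_S(f)+2\Gamma\sum_{a\in J}(g(a)-\bar g)^2.$$
Bound the last sum by (6), using a measure of mass one on each group in $J$, and then apply (13). Since $|J|\le\min(|T|,M)$ and $|S|\le\Gamma M$,
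$$\log\frac{e|S|}{|T|}\le(1+\log\Gamma)\log\frac{3eqM}{|J|}.$$
Also $\log(e|S|/|T|)\le\log(eN)$. We conclude that
$$\sum_{x\in T}(f(x)-\bar g)^2\le\frac{q^{O(1)}\log(eN)}{\log(e|S|/|T|)}\,(\mathcal E_S+\mathcal E_\gamma)(f).$$
This proves Proposition C.1. $\square$

## D Proof of Theorem 4.1

Set isolated vertices aside. We treat both assertions with an auxiliary graph $\hat G$, whose nodes have masses and lie over the vertices of $G$.

- **If only cuts are allowed,** take $\hat G=G$ and give each node its degree as mass. Put $q=\lceil C_0\Delta\varepsilon^{-1}\log\log n\rceil$.
- **In general,** the nodes of $\hat G$ are the ends of the edges of $G$, each of mass one. Join the two ends of each edge. Join the ends at each vertex by a $1$-expander whose degrees are bounded by an absolute constant; such graphs exist in every size. Put $q=\lceil C_0\varepsilon^{-1}\log\log n\rceil$.

Here $C_0$ is a large absolute constant. In both cases $\hat G$ has at most $2|E|$ nodes, the masses lie in $[1,q]$, and every nonempty induced subgraph satisfies the hypotheses of Proposition C.1.

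**Extracting one community.** Apply the proposition to the part of $\hat G$ not yet used, obtaining $S$ and $\gamma$. Identify the nodes of $S$ that lie over the same vertex of $G$, adding their masses and conductances. A function on this quotient lifts to $S$ with the same energy. Passing from unit masses to masses in $[1,q]$ multiplies the profile constant by at most $q(1+\log q)$. So the quotient has profile constant $q^{O(1)}\log n$.

By Lemma A.2, its chain with ghosts is within $1/100$ of stationarity at a time $q^{O(1)}\log n$. Lemma A.3 therefore applies with
$$\eta=q^{O(1)}2^{-q/2}\log n\le q^{-5}.$$
It gives a subset of the quotient whose chain, without ghosts, has mixing time at most $\tau=q^{O(1)}\log n$.

Let $S'\subseteq S$ be the preimage of this subset. Then $|S\setminus S'|\le64q^{-4}|S|$. Hence at most $2|S'|/q$ edges join $S'$ to the other unused nodes. Remove $S'$ and repeat.

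**The surgery.** This partitions $\hat G$ with at most $4|E|/q$ edges between parts. Cut the edges of $G$ whose ends lie in different parts. In the general case, also split each vertex according to the parts containing its ends.

Every copy other than the main one holds at most half of the ends of its vertex. By expansion, the number of detached ends is at most twice the number of expander edges between parts. So the cost is at most $8|E|/q\le\varepsilon|E|$.

The trimmed chains are exactly the random walks on the resulting pieces. These pieces are connected because their mixing times are finite. This proves conclusion 1.

**Curvature.** In a community, any two laws $m_x^\tau$ and $m_y^\tau$ can be coupled to agree with probability at least $1/2$. Each walk makes more than $5\tau$ jumps with probability at most $1/5$. Hence the diameter is at most $10\tau$.

Repeating the coupling shows that $m_x^t$ and $m_y^t$ are within $2^{-\lfloor t/\tau\rfloor}$ in total variation. Thus
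$$W_d(m_x^t,m_y^t)\le10\tau\,2^{-\lfloor t/\tau\rfloor}\le\tfrac12\qquad\text{for }t\ge\tau\lceil\log_2(20\tau)\rceil .$$
This threshold is $q^{O(1)}\log n$, which proves conclusion 2.

**The flow.** Since $d^{(i)}\le(\max w^{(i)})\,d$,
$$w^{(i+1)}_{xy}\le(\max w^{(i)})\,W_d(m_x^t,m_y^t)\le\tfrac12\max w^{(i)}.$$
This proves conclusion 3. $\square$

## E Proof of Theorem 4.2

We adapt the usual hypercube example [13]. Let $G$ be obtained from the cube $\{0,1\}^k$ by the construction in Section D, so that each cube vertex is replaced by a $1$-expander on $k$ nodes. Then $G$ has bounded degree and $n=k2^k$.

Consider a surgery of cost at most $\varepsilon_0|E|$. Call a resulting vertex *damaged* if it is a copy of a split vertex or holds an end of a cut edge. There are at most $2\varepsilon_0|E|$ damaged vertices, so some community $S$ contains only $O(\varepsilon_0)|S|$ of them. Its undamaged vertices form a set $S_0$ in $G$ with $|\partial S_0|=O(\varepsilon_0)|S_0|$.

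Let $U$ be the set of cube vertices with more than half of their nodes in $S_0$. By expansion, the union of their expanders differs from $S_0$ in at most $|\partial S_0|$ nodes. So, for small $\varepsilon_0$, the set $U$ is nonempty and has at most $k|U|/2$ boundary edges in the cube. The edge-isoperimetric inequality $|\partial U|\ge|U|(k-\log_2|U|)$ gives $|S|\ge|U|\ge2^{k/2}$.

Under the stationary law of $S$, each cube vertex therefore has probability $O(k2^{-k/2})$. The coordinates $v_1,\dots,v_k$ have joint entropy $\Omega(k)$. By subadditivity of entropy, $\sum_j\operatorname{Var}(v_j)=\Omega(k)$. Their Dirichlet forms sum to at most $1/2$, because the walk jumps at rate at most one and each jump changes at most one coordinate. Hence the spectral gap is $\lambda=O(1/k)=O(1/\log n)$.

The mixing time is at least $(\log2)/\lambda$, which settles conclusion 1.

For the others, take any positive edge lengths and an eigenfunction $f$ for $\lambda$ with Lipschitz constant one. Since $m_x^t(f)=e^{-\lambda t}f(x)$, curvature at least $1/2$ forces $e^{-\lambda t}\le1/2$. Likewise, induction on $i$ gives
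$$w^{(i)}_{xy}\ge e^{-\lambda ti}|f(x)-f(y)|.$$
So conclusion 3 also forces $e^{-\lambda t}\le1/2$. In each case $t=\Omega(\log n)$. $\square$
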